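\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\ri}{ri}

\begin{document}

\title{A two-projection algorithm for solving equilibrium problems without monotonicity, convexity or joint continuity in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a projection algorithm for nonmonotone equilibrium problems that have a Minty solution. The bifunction is upper semicontinuous in its first variable, and lower semicontinuous and semistrictly quasiconvex in its second, both in the norm topology. The whole sequence of iterates converges strongly to a solution if the bifunction is continuous in its first variable. When the feasible set has a relative interior point, a half-space version of the algorithm needs no such continuity, provided the bifunction is convex or continuous in its second variable. These results extend a theorem of Deng, Hu and Fang, which requires convexity and joint weak continuity. They are also sharp: for every combination of the four additional properties that they do not cover, no deterministic method based on sections of the bifunction converges on all instances.
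\end{abstract}

\section{Introduction}\label{sec:1}

Throughout, $\HH$ is a real Hilbert space, $C\subset\HH$ is nonempty, closed and convex, and $f:C\times C\to\RR$ satisfies $f(x,x)=0$ on $C$. The equilibrium problem $EP(f,C)$ \cite{Fan,BO} and its Minty counterpart ask, respectively, for a point of
\[
S_E=\{x\in C: f(x,y)\ge 0\ \ \forall y\in C\},\qquad
S_M=\{x\in C: f(y,x)\le 0\ \ \forall y\in C\}.
\]
The choice $f(x,y)=\langle F(x),y-x\rangle$, with $F:C\to\HH$, gives the variational inequality $VI(F,C)$ and the Minty variational inequality $MVI(F,C)$.

Several projection methods replace monotonicity by the condition $S_M\neq\emptyset$. They include those of Ye and He \cite{YH}, Strodiot, Vuong and Nguyen \cite{SVN}, and Dinh and Kim \cite{DK}. Our starting point is the linesearch algorithm of Deng, Hu and Fang. By \cite[Theorem 2]{DHF}, it converges strongly to a point of $S_E$ if $f(x,\cdot)$ is convex, $f$ is jointly weakly continuous and $S_M\ne\emptyset$. The continuity assumption is restrictive: on the unit ball of $\ell_2$ it fails even for $f(x,y)=\langle x,y-x\rangle$.

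Two later papers are closest to ours. Dinh, Thanh, Tuyen and Chen \cite{DTTC} proved strong convergence without joint weak continuity for three extragradient methods, which use a linesearch or a Lipschitz-type condition. The removal of weak continuity is therefore not new by itself. Yen and Muu \cite{YM} allowed $f(x,\cdot)$ to be semistrictly quasiconvex, for jointly continuous $f$ in $\RR^n$. Under a boundedness assumption they obtained a subsequence converging to a solution of a regularized problem. Such a point need not lie in $S_E$, and their theorem gives convergence to a point of $S_E$ when $f(x,\cdot)$ is strongly quasiconvex.

For set-valued variational inequalities in $\RR^n$, Burachik and D\'{\i}az Mill\'an \cite{BM} proved convergence of the whole sequence when the operator is both inner and outer semicontinuous. Konnov's combined relaxation methods \cite{Konnov} do without inner semicontinuity. As far as we know, their guarantees under the Minty condition alone concern cluster points in finite dimensions.

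We remove the regularized subproblem and the linesearch, since the first can fail without convexity and the second without continuity (Example \ref{ex:armijo}). Instead we project the initial point onto two convex sets. One contains $S_M$. The other consists of the points $y$ at which $f(z,y)$ has been uniformly negative for all recent trial points $z$. Suppose that $S_M\neq\emptyset$, that $f(\cdot,y)$ is upper semicontinuous, and that $f(x,\cdot)$ is lower semicontinuous and semistrictly quasiconvex. We prove strong convergence of the whole sequence to a point of $S_E$ in each of the following cases:
\begin{itemize}
\item $f(\cdot,y)$ is continuous, and $C$ is arbitrary (Theorem \ref{thm:main});
\item $C$ has a relative interior point, and $f(x,\cdot)$ is convex or continuous (Theorem \ref{thm:int}).
\end{itemize}
The first case contains the hypotheses of \cite[Theorem 2]{DHF} and of \cite[Theorem 1]{YM}. We also remove inner semicontinuity for convex-valued operators in Hilbert spaces (Theorem \ref{thm:vi}). Finally, Theorem \ref{thm:class} shows that these two cases exhaust the combinations of the four properties for which a convergent deterministic method exists.

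Sect.~\ref{sec:2} contains the assumptions and three lemmas. The algorithms and their convergence are the subject of Sect.~\ref{sec:3}. Sect.~\ref{sec:4} gives the examples that establish sharpness, and Sect.~\ref{sec:5} concludes.

\section{Preliminaries}\label{sec:2}

Topological notions refer to the norm unless we say otherwise, and $B[x,r]$ is the closed ball with center $x$ and radius $r$. The metric projection $P_Q$ onto a nonempty closed convex set $Q$ satisfies
\begin{equation}\label{eq:proj}
\|q-P_Q(u)\|^2\le\|q-u\|^2-\|P_Q(u)-u\|^2,\qquad \forall q\in Q,\ u\in\HH .
\end{equation}
For a nonempty convex set $K$, let $\ri K$ be its interior relative to its closed affine hull, and let $V_K$ be the closed subspace parallel to that hull. If $a\in K$, $b\in\ri K$ and $t\in(0,1]$, then $(1-t)a+tb\in\ri K$. In finite dimensions $\ri K$ is never empty.

\begin{definition}
A real function $\varphi$ on a convex set is \emph{semistrictly quasiconvex} if its sublevel sets are convex and $\varphi(b)<\varphi(a)$ implies $\varphi((1-t)a+tb)<\varphi(a)$ for all $t\in(0,1)$.
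\end{definition}

Convex functions have this property. Treating the cases $\varphi(a)<0$ and $\varphi(a)=0$ separately, we see that it implies
\begin{equation}\label{eq:Q}
\varphi(a)\le0,\quad \varphi(b)<0\quad\Longrightarrow\quad\varphi((1-t)a+tb)<0,\qquad\forall t\in(0,1).
\end{equation}

Our basic assumptions are:
\begin{itemize}
\item[(B1)] $f(x,\cdot)$ is lower semicontinuous and semistrictly quasiconvex on $C$ for each $x\in C$;
\item[(B2)] $f(\cdot,y)$ is upper semicontinuous on $C$ for each $y\in C$;
\item[(B3)] $S_M\neq\emptyset$.
\end{itemize}
They will be combined with any \emph{one} of the following conditions, where $x^0\in C$ is the initial point.
\begin{itemize}
\item[(C1)] $f(\cdot,y)$ is continuous on $C$ for each $y\in C$.
\item[(C2)] $f(x,\cdot)$ is convex for each $x\in C$, and $\liminf_k f(z^k,y)\ge0$ whenever $z^k\to y$ in $C$.
\item[(C3)] There is a convex set $K\supset C$ with $x^0\in\ri K$ such that $f$ is defined on $C\times K$ and has the following properties. For $y\in K$, the function $f(\cdot,y)$ is upper semicontinuous on $C$. For $x\in C$, the function $f(x,\cdot)$ is lower semicontinuous and semistrictly quasiconvex on $K$, and its restriction to each line segment in $K$ is continuous.
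\end{itemize}

\begin{remark}\label{rem:ass}
The hypotheses of \cite[Theorem 2]{DHF} imply (B1)--(B3), (C1) and (C2). Next, let (B1) and (B2) hold and let $x^0\in\ri C$. Then (C3) holds with $K=C$ if the functions $f(x,\cdot)$ are continuous. It also holds if they are convex, because a finite lower semicontinuous convex function on a compact interval is continuous. Taking $K$ open covers the usual setting in which $f$ is given on a neighborhood of $C\times C$. In that setting $C$ and $x^0\in C$ are arbitrary.
\end{remark}

The first lemma is the well-known fact behind shrinking projection methods \cite{TTK}.

\begin{lemma}\label{lem:nested}
Let $Q_0\supset Q_1\supset\cdots$ be nonempty closed convex sets, and suppose that the sequence $p^k=P_{Q_k}(u)$ is bounded. Then $Q=\bigcap_kQ_k$ is nonempty and $p^k\to P_Q(u)$.
\end{lemma}

\begin{proof}
For $m\ge k$, \eqref{eq:proj} gives $\|p^m-p^k\|^2\le\|p^m-u\|^2-\|p^k-u\|^2$. Thus the bounded sequence $\{\|p^k-u\|\}$ is nondecreasing, and $\{p^k\}$ is a Cauchy sequence. Its limit lies in every $Q_k$. Since $\|p^k-u\|\le\|q-u\|$ for all $q\in Q$, the limit is $P_Q(u)$.
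\end{proof}

The second is a form of the Baire category argument for uniform boundedness.

\begin{lemma}\label{lem:baire}
Let $K$ be convex and $y\in\ri K$. Let $A_1\subset A_2\subset\cdots$ be convex, relatively closed subsets of $\ri K$. Suppose that for each $v\in V_K$ there is $\tau>0$ with $y+\tau v\in\bigcup_nA_n$. Then there are $n$ and $r>0$ such that $y+v\in A_n$ for all $v\in V_K$ with $\|v\|\le r$.
\end{lemma}

\begin{proof}
Choose $r_0>0$ with $y+(V_K\cap B[0,r_0])\subset\ri K$. The sets
\[
G_n=\{v\in V_K:\|v\|\le r_0,\ y+v\in A_n,\ y-v\in A_n\}
\]
are closed, convex and symmetric. Given $v\in V_K$, apply the hypothesis to $v$ and to $-v$. Since the sets $A_n$ are convex and increasing, $v/n\in G_n$ for large $n$. Hence $V_K=\bigcup_n nG_n$, and by Baire's theorem some $G_n$ has nonempty interior in $V_K$. Being convex and symmetric, this set contains a ball of $V_K$ centered at $0$.
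\end{proof}

\begin{lemma}\label{lem:normal}
Assume (C3), and let $z\in C\cap\ri K$ with $z\notin S_E$. Then there is a unit vector $g\in V_K$ such that
\begin{equation}\label{eq:normal}
\langle g,w-z\rangle\le0\qquad\text{for all }w\in K\text{ with }f(z,w)\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $L=\{w\in K:f(z,w)\le0\}$, and take interiors in $z+V_K$. There is $y\in C$ with $f(z,y)<0$. By \eqref{eq:Q} we may replace $y$ by $(y+z)/2$, so that $y\in\ri K$. Because $f(z,\cdot)$ is continuous on segments, Lemma \ref{lem:baire} applies with $A_n=L\cap\ri K$ for all $n$. Hence $y$ is an interior point of the convex set $L$.

The point $z$ is not interior to $L$. Otherwise $w=z+\tau(z-y)\in L$ for some $\tau>0$, and \eqref{eq:Q} applied to $w$ and $y$ would give $f(z,z)<0$. The separation theorem now provides $g$.
\end{proof}

\section{Algorithm for Nonmonotone and Quasiconvex $EP(f,C)$}\label{sec:3}

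Fix sequences $t_s\in(0,1)$, $\lambda_s\in[0,1)$ and $\varepsilon_s,r_s>0$, $s\ge1$, such that
\begin{equation}\label{eq:par}
\lambda_s\to0,\qquad \varepsilon_s\to0,\qquad r_s\to\infty,\qquad t_sr_s\to0 .
\end{equation}
For instance, take $r_s=s$ and $t_s=\varepsilon_s=2^{-s}$, with $\lambda_s=0$ or $\lambda_s=2^{-s}$. Given $x^0\in C$, put
\[
Y_s=B[x^0,r_s]\cap\big((1-\lambda_s)C+\lambda_sx^0\big).
\]
This is a bounded closed convex subset of $C$ containing $x^0$.

\medskip
\noindent{\bf Algorithm 1}\\
{\bf Step 0}\ \ Choose $x^0\in C$. Put $C_0=C$, $D_0=Y_1$, $k=0$ and $s=1$.\\
{\bf Step 1}\ \ Compute
\[
y^k=P_{D_k}(x^0),\qquad z^k=(1-t_s)x^k+t_sy^k .
\]
{\bf Step 2}\ \ Form the sets
\[
C_{k+1}=\{x\in C_k:f(z^k,x)\le0\},\qquad E_k=\{y\in D_k:f(z^k,y)\le-\varepsilon_s\}.
\]
{\bf Step 3}\ \ If $E_k\ne\emptyset$, put $D_{k+1}=E_k$. If $E_k=\emptyset$, increase $s$ by one and then put $D_{k+1}=Y_s$.\\
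{\bf Step 4}\ \ Compute $x^{k+1}=P_{C_{k+1}}(x^0)$, increase $k$ by one and return to Step 1.
\medskip

The iterations that begin with a given value of $s$ form \emph{stage} $s$.

\begin{remark}
Each iteration uses one section $f(z^k,\cdot)$. Under (B1), both subproblems are projections onto closed convex sets, even if $f(z^k,\cdot)$ is not convex. Projecting $x^0$ onto accumulated cuts follows \cite{SVN,BM,DHF}, and the sets $\{x:f(z,x)\le0\}$ were used by Iusem and Sosa \cite{IS}. The emptiness test is borrowed from level bundle methods \cite{BKL}. Collecting information at several points near the current iterate is also a feature of Konnov's methods \cite{Konnov}. What we add is the coupling of two nested projection sequences through $z^k$, which leads to Proposition \ref{prop:finite}.
\end{remark}

For a variational inequality all cuts are half-spaces, and the method takes the following form.

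\medskip
\noindent{\bf Algorithm 2}\\
Given $F:C\to\HH$, perform Steps 0, 1, 3 and 4 of Algorithm 1, with\\
{\bf Step 2}\ \ Form the sets
\[
C_{k+1}=\{x\in C_k:\langle F(z^k),x-z^k\rangle\le0\},\qquad
E_k=\{y\in D_k:\langle F(z^k),y-z^k\rangle\le-\varepsilon_s\}.
\]

We first check that the iterates exist and converge, and then identify their limit.

\begin{proposition}\label{prop:conv}
Under (B1) and (B3), Algorithm 1 is well defined and $x^k\to x^*=P_{\bigcap_kC_k}(x^0)$. Moreover,
\begin{equation}\label{eq:cut}
\|x^k-x^0\|\le d(x^0,S_M)\quad\text{and}\quad f(z^k,x^*)\le0,\qquad\forall k\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
By induction and (B1), the sets $C_k$ and $D_k$ are closed convex subsets of $C$, and $z^k\in C$. Step 3 keeps $D_k$ nonempty, and $S_M\subset C_k$ by the definition of $S_M$. Thus both projections exist and the first inequality holds. Lemma \ref{lem:nested} gives the convergence. The second inequality follows from $x^*\in C_{k+1}$.
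\end{proof}

\begin{proposition}\label{prop:finite}
Assume (B1), (B3) and either (C1) or (C2). Then every stage of Algorithm 1 is finite.
\end{proposition}

\begin{proof}
Suppose that stage $s$ starts at iteration $k_0$ and never ends. For $k\ge k_0$, the sets $D_k$ are nonempty, nested and contained in the bounded set $Y_s$. By Lemma \ref{lem:nested}, $y^k\to\bar y\in\bigcap_{k\ge k_0}D_k$. Consequently
\[
z^k\to\bar z=(1-t_s)x^*+t_s\bar y\in C .
\]
From \eqref{eq:cut} and $\bar y\in D_{k+1}=E_k$ we obtain
\begin{equation}\label{eq:two}
f(z^k,x^*)\le0,\qquad f(z^k,\bar y)\le-\varepsilon_s,\qquad\forall k\ge k_0 .
\end{equation}
The second arguments in \eqref{eq:two} do not depend on $k$, which is why joint continuity is not needed.

Case 1: (C1) holds. Passing to the limit in \eqref{eq:two} gives $f(\bar z,x^*)\le0$ and $f(\bar z,\bar y)<0$. Then \eqref{eq:Q} yields $f(\bar z,\bar z)<0$, which is false.

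Case 2: (C2) holds. Convexity and \eqref{eq:two} give $f(z^k,\bar z)\le-t_s\varepsilon_s$ for all $k\ge k_0$. Since $z^k\to\bar z$, this contradicts (C2).
\end{proof}

Put $C^\circ=\{(1-\mu)w+\mu x^0:w\in C,\ 0<\mu\le1\}$, which is a dense subset of $C$. The next statement does not assume (B2).

\begin{theorem}\label{thm:limsup}
Assume (B1), (B3) and either (C1) or (C2). Then $z^k\to x^*$ and
\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}f(z^k,y)\ge0
\end{equation}
for every $y\in C^\circ$. If $\lambda_s=0$ for all $s$, then \eqref{eq:limsup} holds for every $y\in C$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:finite}, the stage index tends to infinity with $k$. For $k$ in stage $s$,
\[
\|z^k-x^k\|=t_s\|y^k-x^k\|\le t_s\big(r_s+d(x^0,S_M)\big).
\]
The right-hand side tends to zero by \eqref{eq:par}, so $z^k\to x^*$.

Each point $y$ in the statement belongs to $Y_s$ for all large $s$. This is clear if $\lambda_s=0$ for all $s$. If $y=(1-\mu)w+\mu x^0\in C^\circ$, take $s$ so large that $\lambda_s\le\mu$ and $r_s\ge\|y-x^0\|$, and write
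\[
y=(1-\lambda_s)w'+\lambda_sx^0,\qquad w'=\frac{(1-\mu)w+(\mu-\lambda_s)x^0}{1-\lambda_s}\in C .
\]
Stage $s$ starts from the set $Y_s$ and ends with the empty set, so one of its cuts removes $y$. That is, $f(z^{k_s},y)>-\varepsilon_s$ for some $k_s$ in stage $s$. Since $k_s\to\infty$ and $\varepsilon_s\to0$, \eqref{eq:limsup} follows.
\end{proof}

\begin{theorem}\label{thm:main}
Assume (B1)--(B3) and either (C1) or (C2), and take $\lambda_s=0$ for all $s$. For every $x^0\in C$, the iterates $x^k$ of Algorithm 1 converge strongly to $x^*=P_{\bigcap_kC_k}(x^0)$. This point solves $EP(f,C)$, and $\|x^*-x^0\|\le d(x^0,S_M)$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:conv} gives the convergence and the estimate. By (B2) and Theorem \ref{thm:limsup}, we have $f(x^*,y)\ge\limsup_kf(z^k,y)\ge0$ for every $y\in C$.
\end{proof}

\begin{remark}
If $S_E=S_M$, the estimate shows that $x^*$ is the solution nearest to $x^0$.

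The inner product was used only in Lemma \ref{lem:nested}. That lemma, and hence Theorem \ref{thm:main}, holds in every reflexive, strictly convex Banach space with the Kadec--Klee property. Indeed, $\{p^k\}$ has weak cluster points, they all lie in $Q$, and $\|p^k-u\|\le d(u,Q)$. By weak lower semicontinuity of the norm, $p^k$ converges weakly to $P_Q(u)$ and $\|p^k-u\|\to\|P_Q(u)-u\|$. The Kadec--Klee property then gives strong convergence.
\end{remark}

We turn to Algorithm 2. We use the following case of Sion's minimax theorem \cite{Sion}: if $Q\subset\HH$ is nonempty, convex and weakly compact, and $Z\subset\HH$ is nonempty and convex, then
\begin{equation}\label{eq:minimax}
\max_{v\in Q}\inf_{w\in Z}\langle v,w\rangle=\inf_{w\in Z}\max_{v\in Q}\langle v,w\rangle .
\end{equation}

\begin{theorem}\label{thm:vi}
Let $F:C\to\HH$ be locally bounded, and suppose that $MVI(F,C)$ has a solution.
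\begin{itemize}
\item[(i)] The sequences $\{x^k\}$ and $\{z^k\}$ of Algorithm 2 converge strongly to a common point $x^*\in C$, and $\limsup_k\langle F(z^k),y-z^k\rangle\ge0$ for all $y\in C$.
\item[(ii)] Suppose also that $F(x)\in T(x)$ on $C$, where $T:C\rightrightarrows\HH$ has convex values and its graph is sequentially closed for the product of the norm and weak topologies. Then some $v^*\in T(x^*)$ satisfies $\langle v^*,y-x^*\rangle\ge0$ for all $y\in C$.
\end{itemize}
In particular, $x^*$ solves $VI(F,C)$ if $F$ is norm-to-weak continuous.
\end{theorem}

\begin{proof}
(i) The bifunction $\langle F(x),y-x\rangle$ satisfies (B1) and (B3), and local boundedness gives (C2). Proposition \ref{prop:conv} and Theorem \ref{thm:limsup} give the convergence, and the inequality for $y\in C^\circ$. Since $\{z^k\}$ converges, $G=\sup_k\|F(z^k)\|$ is finite. The inequality therefore extends from $C^\circ$ to its closure $C$.

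(ii) The set $Q=T(x^*)\cap B[0,G]$ is bounded, closed and convex, hence weakly compact. Fix $y\in C$. Choose a subsequence along which the upper limit in (i) is attained and $F(z^k)$ converges weakly, say to $v$. Then $v\in Q$ and $\langle v,y-x^*\rangle\ge0$. Now apply \eqref{eq:minimax} with $Z=C-x^*$. The last assertion is the case $T(x)=\{F(x)\}$.
\end{proof}

It remains to treat (C3). Call $F:C\to V_K$ a \emph{normal field} of $f$ if each $F(z)$ is either a unit vector satisfying \eqref{eq:normal} or zero, where zero is allowed only if $z\in S_E$ or $z\notin\ri K$. Such a field exists by Lemma \ref{lem:normal}. If $f(z,\cdot)$ is convex and $g\in V_K$ is a subgradient of it at $z$, one can take $F(z)=g/\|g\|$, or $F(z)=0$ when $g=0$. Normals to sublevel sets are a standard tool for quasiconvex problems; see \cite{ADP,YM}.

\begin{theorem}\label{thm:int}
Assume (B1)--(B3) and (C3), and take $\lambda_s>0$ for all $s$. Apply Algorithm 2 to any normal field $F$ of $f$. Then $\{x^k\}$ converges strongly to a solution $x^*$ of $EP(f,C)$, and $\|x^*-x^0\|\le d(x^0,S_M)$.
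\end{theorem}

\begin{proof}
The field $F$ is bounded, and by \eqref{eq:normal} every point of $S_M$ solves $MVI(F,C)$. Thus Theorem \ref{thm:vi}(i) applies, and Proposition \ref{prop:conv} gives the estimate. Since $x^0\in\ri K$ and $\lambda_s,t_s>0$, every $y^k$, and hence every $z^k$, lies in $\ri K$.

Suppose that $f(x^*,y)<0$ for some $y\in C$. By continuity of $f(x^*,\cdot)$ on the segment $[y,x^0]$, we may assume that $y\in C\cap\ri K$. The sets
\[
A_n=\{w\in\ri K:f(z^k,w)\le0\ \ \forall k\ge n\}
\]
are convex, increasing and relatively closed in $\ri K$. Let $v\in V_K$. For small $\tau>0$ we have $y+\tau v\in\ri K$ and, by continuity on segments, $f(x^*,y+\tau v)<0$. As $z^k\to x^*$ and $f(\cdot,y+\tau v)$ is upper semicontinuous, $y+\tau v$ belongs to some $A_n$. Lemma \ref{lem:baire} now yields $n$ and $r>0$ with
\begin{equation}\label{eq:ball}
f(z^k,y+v)\le0,\qquad\forall k\ge n,\quad\forall v\in V_K\cap B[0,r].
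\end{equation}
By (B2), $f(z^k,y)<0$ for all large $k$. For these $k$ we have $z^k\notin S_E$, so $F(z^k)$ is a unit vector satisfying \eqref{eq:normal} at $z^k$. By \eqref{eq:ball} we may insert $w=y+rF(z^k)$ in \eqref{eq:normal}. This gives
\[
\langle F(z^k),y-z^k\rangle\le-r
\]
for all large $k$, contrary to Theorem \ref{thm:vi}(i). Hence $x^*\in S_E$.
\end{proof}

\section{Examples}\label{sec:4}

Our examples are analytic. The first explains why the algorithm of \cite{DHF} had to be changed. The others show that further weakening of the assumptions defeats every deterministic method.

\begin{example}\label{ex:armijo}
Algorithm 1 of \cite{DHF} has parameters $\beta_k>0$ and $\delta,\theta\in(0,1)$. It computes the minimizer $y^k$ of $f(x^k,\cdot)+\frac{\beta_k}{2}\|\cdot-x^k\|^2$ on $C$ and stops if $y^k=x^k$. Otherwise it takes for $z^k$ the first point $z=x^k+\theta^m(y^k-x^k)$, $m\ge1$, with $f(z,y^k)\le-\frac{\delta\beta_k}{2}\|x^k-y^k\|^2$. It then projects $x^0$ onto
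\[
\{x\in C:\langle g^j,x-z^j\rangle\le0\ \ \forall j\le k,\quad \langle x-x^k,x^0-x^k\rangle\le0\},
\]
where $g^j$ is a subgradient of $f(z^j,\cdot)$ at $z^j$.

Let $C=[-1,1]$, $x^0=-1$, $\beta_k=1$, $c=\delta/2$ and
\[
f(x,y)=\begin{cases}x-y,&x<0,\\ \max\{-y,-cy\},&x=0,\\ c(x-y),&x>0.\end{cases}
\]
Then (B1)--(B3) and (C2) hold, and $S_E=S_M=\{1\}$. If $x^k<0$, then $y^k=x^k+1$. A trial point $z\ge0$ has $f(z,y^k)=-c(1-\theta^m)>-\delta/2$ and is rejected. By induction, $x^k<z^k<0$, $g^k=-1$ and $x^{k+1}=z^k$ for all $k$. Thus these iterates stay negative, whereas those of Theorem \ref{thm:main} converge to $1$.

For the role of convexity, take $C=[-1,0]$ and $f(x,y)=y^3-x^3$, an example from \cite{YM}. Here (B1)--(B3) and (C1) hold, and $S_E=\{-1\}$. If $x^0=0$ and $\beta_0>2$, then $y^0=x^0$, so the algorithm of \cite{DHF} stops outside $S_E$. Theorem \ref{thm:main} again applies.
\end{example}

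\begin{definition}\label{def:method}
A \emph{deterministic method} on $C$ works in rounds $k=1,2,\dots$. In round $k$ it selects a query $z^k\in C$, receives the entire function $f(z^k,\cdot)$ on $C$, and outputs a point $x^k\in\HH$. Queries and outputs are arbitrary functions of the information received so far. The method \emph{fails} on $f$ if $\{x^k\}$ does not converge weakly to a point of $S_E$.
\end{definition}

This model allows linesearches, subgradients and any optimization problem built from known sections. It does not provide exact solutions of auxiliary equilibrium problems. We use the resisting oracle technique \cite{NY}: the instance is constructed while the method runs, in such a way that no answer depends on later choices.

\begin{example}\label{ex:simplex}
\emph{There is a compact convex set $C\subset\ell_2$ on which every deterministic method fails for some $f$ that satisfies (B3), is jointly upper semicontinuous, and is continuous and affine in its second variable.}

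Put $N_j=2^{j+2}$. Label the coordinates of $x\in\ell_2$ as $u(x)$ and $x_{j,i}$, where $j\ge1$ and $1\le i\le N_j$. Let
\[
C=\Big\{x:|u(x)|\le1,\quad x_{j,i}\ge0\ \ \forall j,i,\quad\sum_{i=1}^{N_j}x_{j,i}=2^{-j}\ \ \forall j\Big\}.
\]
An instance is given by indices $i_j\in\{1,\dots,N_j\}$ and a convergent sequence $\{\gamma_j\}\subset[-\frac14,\frac14]$, with limit $\gamma$. Let $\chi(\tau)=\min\{1,\max\{0,\tau-1\}\}$, and define on $C$
\[
a_j(x)=2^jx_{j,i_j}\in[0,1],\qquad w_0=1,\qquad w_j=w_{j-1}\,\chi(N_ja_j),\qquad \mu_j=w_{j-1}-w_j .
\]
The functions $\mu_j$ are continuous and nonnegative. With $\mu_\infty=\lim_jw_j\ge0$, we have $\mu_\infty+\sum_{j\ge1}\mu_j=1$. Also,
\begin{equation}\label{eq:small}
\mu_j(x)>0\quad\Longrightarrow\quad a_j(x)<2/N_j=2^{-j-1}\le\tfrac14 .
\end{equation}
Define
\[
f(x,y)=\sum_{j\ge1}\mu_j(x)\big[a_j(x)-a_j(y)+\gamma_j(u(x)-u(y))\big]+\mu_\infty(x)\,\gamma\,(u(x)-u(y)).
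\]
Clearly $f(x,x)=0$. For fixed $x$ the series converges uniformly in $y$, so $f(x,\cdot)$ is continuous and affine. We can also write
\[
f(x,y)=\sum_{j\ge1}\mu_j(x)a_j(x)+\Big[\gamma+\sum_{j\ge1}\mu_j(x)(\gamma_j-\gamma)\Big](u(x)-u(y))-\sum_{j\ge1}\mu_j(x)a_j(y).
\]
The first series converges uniformly by \eqref{eq:small}. So does the second, whose tail from index $n$ is at most $\sup_{j\ge n}|\gamma_j-\gamma|$ in absolute value. The third has nonnegative continuous terms, so its sum is lower semicontinuous. Hence $f$ is jointly upper semicontinuous.

Let $p\in C$ have $a_j(p)=1$ for all $j$, with $u(p)=1$ if $\gamma\ge0$ and $u(p)=-1$ otherwise. By \eqref{eq:small},
\[
f(x,p)\le-\tfrac14(1-\mu_\infty(x))-\mu_\infty(x)\,|\gamma|\,|u(x)-u(p)|\le0,\qquad\forall x\in C.
\]
Thus $p\in S_M$. If $\gamma\ne0$, this inequality also shows that $u(x)=\operatorname{sign}\gamma$ for all $x\in S_E$.

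Now run a method. In round $k$, choose $i_k$ to be the index of a smallest coordinate in block $k$ of the query $z^k$. Then $a_k(z^k)\le1/N_k$, so $w_k(z^k)=0$. Consequently $f(z^k,\cdot)$ depends only on $i_j$ and $\gamma_j$ for $j\le k$. We choose the numbers $\gamma_k$ in consecutive phases $m=1,2,\dots$. During phase $m$ we put $\gamma_k=(-1)^m/(4m)$. The phase ends after the first of its rounds whose output satisfies $(-1)^mu(x^k)>\frac12$.

If some phase $m$ never ends, then $\gamma=(-1)^m/(4m)$. All solutions satisfy $(-1)^mu(x)=1$, while $(-1)^mu(x^k)\le\frac12$ for all large $k$. If every phase ends, then $\gamma_k\to0$, so we again have an admissible instance, and $\{u(x^k)\}$ has no limit. The method fails in both cases.
\end{example}

\begin{example}\label{ex:plane}
\emph{On $C=[-1,1]^2$, every deterministic method fails for some $f$ that satisfies (B1)--(B3).}

An instance is given by a number $\gamma\in\{-\frac14,\frac14\}$, positive numbers $\eta_1\ge\eta_2\ge\cdots$, and nondegenerate closed intervals $[-1,1]=I_0\supset I_1\supset\cdots$ whose intersection is a single point $c$. Put
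\[
h(\tau)=\operatorname{sign}(\tau-c)\,\sup_{j\ge1}\min\{d(\tau,I_j),\eta_j\}.
\]
The supremum is $1$-Lipschitz in $\tau$, and $0<|h(\tau)|\le|\tau-c|$ for $\tau\ne c$. Define
\[
f(x,y)=\begin{cases}
\arctan\dfrac{y_2-x_2}{h(x_2)},&x_2\ne c,\\[2mm]
\gamma(x_1-y_1),&x_2=c,\ y_2=c,\\
2+|y_2-c|,&x_2=c,\ y_2\ne c .
\end{cases}
\]
Then $f(x,x)=0$. Write $\Lambda=\{x\in C:x_2=c\}$.

We check (B1). If $x\notin\Lambda$, then $f(x,\cdot)$ is a continuous, strictly increasing function of an affine function, which suffices. Let $x\in\Lambda$. The nonempty sublevel sets of $f(x,\cdot)$ are closed segments of $\Lambda$ or closed strips. Suppose that $f(x,b)<f(x,a)$. Either $a,b\in\Lambda$, where $f(x,\cdot)$ is affine, or $|b_2-c|<|a_2-c|$. In both cases $f(x,\cdot)<f(x,a)$ on the open segment between $a$ and $b$.

For (B2), fix $y$. The restrictions of $f(\cdot,y)$ to the closed set $\Lambda$ and to its complement are continuous. It is therefore enough to see that the values on $\Lambda$ exceed those off $\Lambda$. If $y\in\Lambda$, the former are at least $-\frac12$ and the latter at most $-\frac\pi4$. If $y\notin\Lambda$, the former exceed $2$ and the latter are below $\frac\pi2$.

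The point $p=(4\gamma,c)$ satisfies $f(x,p)<0$ for all $x\ne p$. Hence $p\in S_M$ and $S_E\subset\{p\}$.

In round $k$, choose a nondegenerate closed interval $I_k\subset I_{k-1}$ of length at most $2^{-k}$ with $z^k_2\notin I_k$. Put $\eta_k=\min_{1\le j\le k}d(z_2^j,I_j)>0$. At $\tau=z^k_2$, the term $j=k$ of the supremum equals $\eta_k$, and no later term is larger. The sign of $z_2^k-c$ is determined by $I_k$. Thus $f(z^k,\cdot)$ depends neither on later choices nor on $\gamma$. The method produces the same outputs for both values of $\gamma$. The two points $p$ are different, so it fails for at least one of them.
\end{example}

Together with Sect.~\ref{sec:3}, these two examples settle all sixteen classes defined by the following properties:
\begin{center}
\begin{tabular}{ll}
(P1) every $f(\cdot,y)$ is continuous; & (P2) $\ri C\ne\emptyset$;\\
(P3) every $f(x,\cdot)$ is convex; & (P4) every $f(x,\cdot)$ is continuous.
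\end{tabular}
\end{center}

\begin{theorem}\label{thm:class}
Let $\mathcal P$ be a subset of the properties (P1)--(P4). Consider the problems $EP(f,C)$ that satisfy (B1)--(B3) and all properties in $\mathcal P$.
\begin{itemize}
\item[(i)] Suppose that $\mathcal P$ contains (P1), or contains (P2) and at least one of (P3) and (P4). Then for each $C$ there is a deterministic method that converges strongly to a solution on all these problems.
\item[(ii)] For every other $\mathcal P$, there is a compact convex set $C\subset\ell_2$ on which every deterministic method fails for one of these problems.
\end{itemize}
\end{theorem}

\begin{proof}
In case (i), use Theorem \ref{thm:main} if $\mathcal P$ contains (P1). Otherwise use Remark \ref{rem:ass} and Theorem \ref{thm:int} with $K=C$ and $x^0\in\ri C$, selecting $F(z)$ by a fixed rule from $z$ and $f(z,\cdot)$.

In case (ii), either $\mathcal P\subset\{\text{(P3)},\text{(P4)}\}$ or $\mathcal P=\{\text{(P2)}\}$. The first possibility is covered by Example \ref{ex:simplex}. The second is covered by Example \ref{ex:plane}, with $\RR^2$ embedded in $\ell_2$.
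\end{proof}

The last two examples concern the basic assumptions themselves.

\begin{example}\label{ex:hemi}
\emph{Under (B1), (B3) and (C2), continuity of $f(\cdot,y)$ on line segments cannot replace (B2).}

Let $C=\{x\in\ell_2:|x_i|\le2^{-i}\ \forall i\ge0\}$. For signs $\sigma_i\in\{-1,1\}$, $i\ge0$, put
\[
p_i=2^{-i}\sigma_i,\qquad b_0=0,\qquad b_j(x)=\max_{1\le i\le j}|2^ix_i-\sigma_i|,\qquad b_\infty=\sup_jb_j .
\]
Writing $\tau_+=\max\{\tau,0\}$, let $f(x,y)=\langle F(x),y-x\rangle$, where
\[
F_0(x)=(1-b_\infty(x))_+(x_0-p_0),\qquad F_i(x)=(1-b_{i-1}(x))_+(x_i-p_i)\quad(i\ge1).
\]
The map $F$ is bounded, so (B1) and (C2) hold. On a segment of $C$ parametrized affinely by $[0,1]$, all the functions $b_j$ and $b_\infty$ are $2$-Lipschitz. Hence $F$ is Lipschitz on each segment.

Let $x\neq p$. All terms of $\langle F(x),x-p\rangle$ are nonnegative. The term of the first index $i\ge1$ with $x_i\ne p_i$ is positive. If there is no such index, the term of index $0$ is positive. Therefore $p\in S_M$ and $S_E\subset\{p\}$.

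In round $k$, choose $\sigma_k$ with $\sigma_kz^k_k\le0$. Then $b_k(z^k)\ge1$, so $F(z^k)$ depends only on $\sigma_1,\dots,\sigma_k$. The outputs do not depend on $\sigma_0$, and the method fails for at least one of its two values.
\end{example}

\begin{example}\label{ex:minty}
\emph{Assumption (B3) cannot be replaced by $S_E\neq\emptyset$, and semistrict quasiconvexity cannot be replaced by quasiconvexity.}

Let $C=\RR$ and $p\in\RR$. Put $f(x,y)=y-x$ for $x\ne p$ and $f(p,y)=|y-p|$, and let $\tilde f=\min\{0,f\}$. Both bifunctions satisfy (B2), are continuous in $y$, and have $S_E=\{p\}$. The first is convex in $y$. The second is quasiconvex in $y$ and has $S_M=\RR$. In either family, answer every query as if it differed from $p$. Afterwards choose $p$ different from the countably many queries and from the limit of the outputs, if that limit exists. The method fails on this instance.
\end{example}

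\section{Conclusion}\label{sec:5}

Two coupled sequences of projections converge strongly to a solution of a nonmonotone equilibrium problem with a Minty solution, without convexity, weak continuity or joint continuity of the bifunction. In $\RR^n$, it suffices that $f$ be upper semicontinuous in its first variable and convex and lower semicontinuous in its second. Theorem \ref{thm:class} determines exactly which combinations of (P1)--(P4) admit a convergent deterministic method. As in \cite{DHF}, the number of constraints in the projections grows with the iteration count, and we make no claim about numerical performance.

\end{document}
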